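# When do Gaussian RBF kernels of different widths have the same reproducing kernel Hilbert space?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinwart, Hush, and Scovel proved that Gaussian RBF kernels of different widths have different reproducing kernel Hilbert spaces (RKHSs) whenever the input set $X\subset\mathbb R^d$ has an interior point. We determine how far this assumption can be relaxed: two of these spaces coincide if and only if $X$ is a finite union of separated sets, and then all of them coincide. If $N$ is the largest number of points of $X$ in a unit ball, then for fixed dimension and widths the logarithm of the equivalence constant lies between $cN^{1/d}-C$ and $CN^2$. Examples show that both exponents are attained, and that our value of $c$ is optimal up to a factor which tends to $1$ as $d\to\infty$. The same condition on $X$ decides whether the approximation error functions of hinge loss support vector machines with two different widths are comparable uniformly over all distributions.

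**Index Terms:** Gaussian RBF Kernels, Lower Bounds, Band-limited Interpolation, Support Vector Machines

## 1 Introduction

The width of a Gaussian RBF kernel is one of the main parameters of a support vector machine (SVM), so it is natural to ask what changing it does to the RKHS. For Matérn kernels a change of scale only replaces the norm by an equivalent one (see e.g. [2, Ch. 10]). In contrast, Steinwart, Hush, and Scovel [1, Cor. 3.14] showed that the Gaussian spaces satisfy $H_\sigma(X)\subsetneq H_\tau(X)$ for $\sigma<\tau$, provided that $X\subset\mathbb R^d$ has an interior point. Related inclusion results can be found in [3] and [4].

The argument in [1] uses that $X$ determines an analytic function. This can fail for curves, surfaces, and sequences. Moreover, the conclusion itself fails for finite sets, where the relevant question is how large the equivalence constant is.

In this paper we find all sets $X\subset\mathbb R^d$ for which the inclusion is strict. We prove a lower bound on the equivalence constant which holds for every configuration of $N$ points in a ball, and an upper bound which needs no separation of the points. We then construct examples showing that both bounds have the optimal order. For subsets of the line the two bounds match for each individual set, up to constants on the logarithmic scale.

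Section 2 fixes the notation and collects standard facts. The results, their relation to earlier work, and an application to SVMs are in Section 3. All proofs are given in Section 4.

## 2 Preliminaries

Throughout, $X\subset\mathbb R^d$ is non-empty, $0<\sigma<\tau$, and $B(a,r)$ is the closed Euclidean ball. We write $k_\sigma(x,x'):=\exp(-\sigma^2\|x-x'\|_2^2)$ and, following [1], call $\sigma$ the width. The real RKHS $H_\sigma(X)$ of $k_\sigma$ consists of the restrictions to $X$ of the functions in $H_\sigma(\mathbb R^d)$. Its norm $\|\cdot\|_\sigma$ is the smallest norm of an extension. By [1, Thm. 3.7] the functions
$$e_\nu(x):=\sqrt{(2\sigma^2)^{|\nu|}/\nu!}\;x^\nu e^{-\sigma^2\|x\|_2^2},\qquad \nu\in\mathbb N_0^d, \tag{1}$$
form an orthonormal basis of $H_\sigma(\mathbb R^d)$. In terms of the unitary Fourier transform the norm of this space is given by (see [2, Thm. 10.12])
$$\|f\|_\sigma^2=\Big(\frac{\sigma^2}{\pi}\Big)^{d/2}\int_{\mathbb R^d}|\hat f(\xi)|^2e^{\|\xi\|_2^2/(4\sigma^2)}\,d\xi . \tag{2}$$

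Let $PW_\Omega$ be the space of continuous real $f\in L_2(\mathbb R^d)$ with $\hat f=0$ outside $B(0,\Omega)$. Let $W^s$, $s>d/2$, be the $L_2$-Sobolev space on $\mathbb R^d$. Then (2) gives
$$PW_\Omega|_X\subset H_\sigma(X)\subset H_\tau(X)\subset W^s|_X. \tag{3}$$
We are interested in reversing the middle inclusion.

**Definition 2.1** If $H_\tau(X)=H_\sigma(X)$ we set $\Lambda_{\sigma,\tau}(X):=\|\mathrm{id}:H_\tau(X)\to H_\sigma(X)\|$, which is finite by the closed graph theorem. Otherwise we set $\Lambda_{\sigma,\tau}(X):=\infty$.

For a finitely supported $\mu:X\to\mathbb R$ put $u_\mu(\xi):=\sum_x\mu_xe^{i\langle x,\xi\rangle}$. If $G$ is a standard normal vector in $\mathbb R^d$ and $t>0$, then
$$q_t(\mu):=\sum_{x,x'}\mu_x\mu_{x'}k_t(x,x')=\mathbb E|u_\mu(\sqrt2\,tG)|^2=(4\pi t^2)^{-d/2}\int_{\mathbb R^d}|u_\mu(\xi)|^2e^{-\|\xi\|_2^2/(4t^2)}d\xi. \tag{4}$$
Aronszajn's inclusion theorem [5, Part I, §7] states that $\Lambda_{\sigma,\tau}(X)\le c$ if and only if $c^2k_\sigma-k_\tau$ is positive semi-definite on $X$. Hence
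$$\Lambda_{\sigma,\tau}(X)^2=\sup_{\mu\ne0}\,q_\tau(\mu)/q_\sigma(\mu). \tag{5}$$
In particular, $\Lambda_{\sigma,\tau}(X)$ is at least $1$, increases with $X$, and is invariant under isometries. It also satisfies $\Lambda_{\sigma,\tau}(rX)=\Lambda_{r\sigma,r\tau}(X)$ for $r>0$.

A set is *separated* if the distances between its distinct points are bounded away from $0$. We write
$$n(X,r):=\sup_{a\in\mathbb R^d}\#\big(X\cap B(a,r)\big).$$
The set $X$ is a finite union of separated sets if and only if $n(X,1)<\infty$. One direction is a volume comparison. For the other, colour $X$ greedily with $n(X,1)$ colours so that points at distance at most $1$ receive different colours.

Finally, enumerate $\mathbb N_0^d$ as $\nu_1,\nu_2,\dots$ with $|\nu_1|\le|\nu_2|\le\cdots$. We denote the mean degree of the first $N$ monomials by $\delta_d(N):=\frac1N\sum_{j\le N}|\nu_j|$. For example, $\delta_1(N)=(N-1)/2$. Since $j\le\binom{|\nu_j|+d}{d}\le(|\nu_j|+\frac{d+1}2)^d/d!$, we have
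$$\delta_d(N)\ge\frac d{d+1}(d!\,N)^{1/d}-\frac{d+1}2. \tag{6}$$

## 3 Results

Our first theorem identifies the sets on which the RKHS does not depend on the width.

**Theorem 3.1** *For every non-empty $X\subset\mathbb R^d$ the following statements are equivalent:*

*i) $X$ is a finite union of separated sets.*

*ii) $H_\sigma(X)=H_\tau(X)$ for some pair $\sigma<\tau$.*

*iii) $H_\sigma(X)=H_\tau(X)$ for all pairs $\sigma<\tau$.*

*iv) $H_\sigma(X)$ is closed under pointwise multiplication for some $\sigma>0$.*

*v) $H_\sigma(X)=PW_\Omega|_X$ for some $\sigma,\Omega>0$.*

*vi) $H_\sigma(X)=W^s|_X$ for some $\sigma>0$ and $s>d/2$.*

Thus the strict inclusion of [1] holds on every bounded infinite set. It also holds on $\{\sqrt j:j\in\mathbb N\}$, which has no accumulation point. It fails on $\mathbb N\cup\{j+2^{-j}:j\in\mathbb N\}$, although this set is not separated.

The necessity of i) comes from the following lower bound, which assumes nothing about the arrangement of the points.

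**Theorem 3.2** *If some ball of radius $r$ contains $N$ points of $X\subset\mathbb R^d$, then*
$$\Lambda_{\sigma,\tau}(X)\ge\Big(\frac\tau\sigma\Big)^{\delta_d(N)}e^{-(\tau^2-\sigma^2)r^2}.$$

For comparison, the norm of the opposite inclusion never exceeds $(\tau/\sigma)^{d/2}$ by [1, Cor. 3.13].

To see how much room Theorem 3.2 leaves, let $\Lambda_{\min}(d,N,r)$ be the infimum of $\Lambda_{\sigma,\tau}(X)$ over all $N$-point subsets $X$ of $B(0,r)\subset\mathbb R^d$. Placing the points on small concentric spheres gives the next result.

**Theorem 3.3** *Fix $0<\sigma<\tau$.*

*i) For all $d\ge1$ and $r>0$ we have*
$$\frac d{d+1}\le\liminf_{N\to\infty}\frac{\log\Lambda_{\min}(d,N,r)}{(d!\,N)^{1/d}\log(\tau/\sigma)}\le\limsup_{N\to\infty}\frac{\log\Lambda_{\min}(d,N,r)}{(d!\,N)^{1/d}\log(\tau/\sigma)}\le\Big(1+\frac2d\Big)d^{1/d}.$$

*ii) If $\beta>0$ is not an integer and $0<r_d\to0$, then*
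$$\lim_{d\to\infty}\Lambda_{\min}\big(d,\lceil d^\beta\rceil,r_d\big)=(\tau/\sigma)^{\lceil\beta\rceil}.$$

Both outer terms in i) tend to $1$ as $d\to\infty$. In the regime of ii) the bound of Theorem 3.2 is asymptotically an equality. We do not determine the best constant in i) for fixed $d$.

We now turn to the upper bound, in which the distances between the points do not appear.

**Theorem 3.4** *There is a constant $C_d$, depending only on $d$, such that for all non-empty $X\subset\mathbb R^d$, $r>0$, and $N\in\mathbb N$ with $n(X,r)\le N$, and all $\sigma<\tau$,*
$$\log\Lambda_{\sigma,\tau}(X)\le C_d\Big(\frac{N^2}{\sigma^2r^2}+N\log\Big(2+\frac{\tau^2r^2}N\Big)\Big).$$

This leads to the order of the worst case, simultaneously in $N$ and in the two widths.

**Theorem 3.5** *There are an absolute constant $c>0$ and constants $C_d$ such that for all $N\ge2$ and $\sigma<\tau$ the following hold, where the suprema run over $X\subset\mathbb R^d$.*

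*i) With $\Psi:=N^2(1-\sigma^2/\tau^2)+N\log(\tau/\sigma)$ we have*
$$c\,\Psi\le\sup_{n(X,1/\sigma)\le N}\log\Lambda_{\sigma,\tau}(X)\le C_d\,\Psi.$$

*ii) We have*
$$(\tau/\sigma)^{N-1}\le\sup_{\#X=N}\Lambda_{\sigma,\tau}(X)\le(\tau/\sigma)^{C_dN}.$$

Hence for $d\ge2$ two sets of $N$ points in the same ball can have $\log\Lambda_{\sigma,\tau}$ of the different orders $N^{1/d}$ and $N$. On the line, counting points at the right scale determines the order for every set.

**Corollary 3.6** *For non-empty $X\subset\mathbb R$ let $R(X):=\inf\{r\ge1:n(X,r)\le r^2\}\in[1,\infty]$. There are $c,C>0$, depending only on $\sigma$ and $\tau$, such that*
$$c\,R(X)^2\le1+\log\Lambda_{\sigma,\tau}(X)\le C\,R(X)^2.$$

When the spaces coincide, their common value has a description which does not mention Gaussians. For $j\in\mathbb Z^d$ let $Q_j:=j+[-2,2]^d$.

**Corollary 3.7** *Suppose that each $Q_j$ contains at most $m$ points of $X$, and let $\sigma>0$. Then $f:X\to\mathbb R$ belongs to $H_\sigma(X)$ if and only if there are real numbers $b_{j,\nu}$ with $\sum_{j\in\mathbb Z^d}\sum_{|\nu|<m}b_{j,\nu}^2<\infty$ and*
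$$f(x)=\sum_{|\nu|<m}b_{j,\nu}(x-j)^\nu,\qquad j\in\mathbb Z^d,\ x\in X\cap Q_j.$$

**Remark 3.8** The closest earlier results concern the line, separated sets, or the limit of flat kernels.

For $d=1$, Theorem 3.2 with a slightly smaller exponential factor follows from determinant bounds of Floater, as stated and used by Pramanick and Karvonen [6, Lemma 2.7]. For fixed points and widths tending to $0$, kernel determinants are studied in [7]. Our examples for Theorem 3.3 use the polynomial limit spaces of de Boor and Ron [8].

Narcowich and Ward [9] construct band-limited interpolants with a bandwidth inversely proportional to the separation distance. On the line, finite unions of separated sets can be treated by divided differences of exponentials, see [10] and [11]. The proof of Theorem 3.4 provides band-limited interpolants in every dimension, with a bandwidth proportional to $n(X,1)$. It combines Kergin interpolation [12, 13], the classical cut-off functions of [14, §1.3], and an iterative correction of the kind used in irregular sampling [15].

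**Remark 3.9** Theorem 3.1 does not extend to subsets of infinite-dimensional Hilbert spaces. On the classical helix $\{\mathbf 1_{[0,s]}:0\le s\le1\}\subset L_2[0,1]$, which is compact and infinite, $k_\sigma$ becomes $e^{-\sigma^2|s-s'|}$. The RKHS of this kernel is $W^1|_{[0,1]}$ for every $\sigma$.

We close this section with a consequence for SVMs. Let $X$ be a Borel set, $P$ a distribution on $X\times\{-1,1\}$, and $\mathcal R_P(f):=\int\max\{0,1-yf(x)\}\,dP(x,y)$. Write $\mathcal R_P^*$ for the infimum of this risk over all measurable $f$. The approximation error function considered in [1] is
$$a_\sigma(\lambda):=\inf_{f\in H_\sigma(X)}\lambda\|f\|_\sigma^2+\mathcal R_P(f)-\mathcal R_P^*,\qquad\lambda>0.$$
By [1, Cor. 3.13] we always have $a_\tau\le(\tau/\sigma)^da_\sigma$. In the other direction, every dense cluster of points carries a classification problem with a large loss.

**Theorem 3.10** *If some ball of radius $r$ contains $N$ points of $X$, then there is a finitely supported $P$ without label noise such that*
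$$\lim_{\lambda\to0}\frac{a_\sigma(\lambda)}{a_\tau(\lambda)}\ge\frac1{N^2}\Big(\frac\tau\sigma\Big)^{2\delta_d(N)}e^{-2(\tau^2-\sigma^2)r^2}.$$
*Moreover, a constant $C$ with $a_\sigma(\lambda)\le Ca_\tau(\lambda)$ for all $P$ and all $\lambda>0$ exists if and only if $X$ is a finite union of separated sets.*

## 4 Proofs

We prove the quantitative statements first and then deduce Theorem 3.1. The bounds that hold for all configurations rest on the following lemma.

**Lemma 4.1** *For $x_1,\dots,x_N\in\mathbb R^d$ and $t>0$ let $E_t:=(e^{t\langle x_j,x_k\rangle})_{j,k\le N}$. Then $\det E_{\theta t}\ge\theta^{N\delta_d(N)}\det E_t$ for all $\theta\ge1$.*

**Proof:** We have $e^{t\langle x,x'\rangle}=\sum_\nu t^{|\nu|}x^\nu(x')^\nu/\nu!$. Applying the Cauchy–Binet formula to the partial sums and passing to the limit gives
$$\det E_t=\sum_{S\subset\mathbb N_0^d,\ \#S=N}t^{\sum_{\nu\in S}|\nu|}\Big(\det\big(x_j^\nu/\sqrt{\nu!}\,\big)_{j\le N,\,\nu\in S}\Big)^2.$$
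All coefficients are non-negative, and every exponent is at least $N\delta_d(N)$. ∎

**Proof of Theorem 3.2:** We may assume that the points $x_1,\dots,x_N$ lie in $B(0,r)$. The matrices $K_t:=(k_t(x_j,x_k))_{j,k}$ are positive definite, and $\det K_t=\exp(-2t^2\sum_j\|x_j\|_2^2)\det E_{2t^2}$. Lemma 4.1 therefore yields
$$\Big(\frac{\det K_\tau}{\det K_\sigma}\Big)^{1/N}\ge\Big(\frac\tau\sigma\Big)^{2\delta_d(N)}e^{-2(\tau^2-\sigma^2)r^2}. \tag{7}$$
The left-hand side is the geometric mean of the eigenvalues of $K_\sigma^{-1/2}K_\tau K_\sigma^{-1/2}$. By (5) each of them is at most $\Lambda_{\sigma,\tau}(X)^2$. ∎

For Theorem 3.3 we need two lemmas. Let $\Pi_n$ be the space of polynomials on $\mathbb R^d$ of degree at most $n$, with $\Pi_n=\{0\}$ for $n<0$. Recall that the space of all polynomials is the direct sum, over $j,k\ge0$, of the spaces $\|x\|_2^{2j}\mathcal H_k$. Here $\mathcal H_k$ consists of the harmonic polynomials that are homogeneous of degree $k$. For $h\in\mathcal H_k$ we have
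$$\Delta\big(\|x\|_2^{2j}h\big)=2j(2j+2k+d-2)\|x\|_2^{2j-2}h. \tag{8}$$
In both lemmas $n\ge0$ and $\ell\ge1$ are integers, and $\kappa:=\sqrt{2(\ell-1)(2n+d)}$.

**Lemma 4.2** *If $p\in\Pi_n$ has complex coefficients and $\Delta^\ell p=0$, then*
$$\mathbb E|p(\sqrt2\,\tau G)|^2\le(\tau/\sigma)^{2(n+\kappa)}\,\mathbb E|p(\sqrt2\,\sigma G)|^2.$$

**Proof:** The operator $e^{\Delta/2}$ on polynomials preserves degrees and commutes with derivatives. It maps the monic Hermite polynomials for the law of $G$ to the monomials. Hence it is an isometry from the norm $(\mathbb E|p(G)|^2)^{1/2}$ to the norm in which the monomials $x^\nu$ are orthogonal with squared length $\nu!$.

In the latter norm the adjoint of $\partial_j$ is multiplication by $x_j$. Thus $\sum_j\partial_j^*\partial_j$ multiplies a homogeneous polynomial by its degree, and $\Delta^*\Delta=\|x\|_2^2\Delta$. By (8), the kernel of $\Delta^\ell$ in $\Pi_n$ is the sum of the spaces $\|x\|_2^{2j}\mathcal H_k$ with $j<\ell$ and $2j+k\le n$. On each of them $\Delta^*\Delta$ is a scalar which is at most $\kappa^2$. It follows that
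$$\mathbb E\|\nabla p(G)\|_2^2\le n\,\mathbb E|p(G)|^2,\qquad\mathbb E|\Delta p(G)|^2\le\kappa^2\,\mathbb E|p(G)|^2.$$

These bounds also apply to $p_t:=p(\sqrt2\,t\,\cdot)$. For $F(t):=\mathbb E|p_t(G)|^2$, Gaussian integration by parts now gives
$$tF'(t)=\mathbb E\big(\Delta|p_t|^2\big)(G)=2\,\mathbb E\|\nabla p_t(G)\|_2^2+2\operatorname{Re}\mathbb E\big(\overline{p_t}\,\Delta p_t\big)(G)\le2(n+\kappa)F(t).$$
Integrating from $\sigma$ to $\tau$ completes the proof. ∎

**Lemma 4.3** *If $N\le D:=\dim\Pi_n-\dim\Pi_{n-2\ell}$, then $\Lambda_{\min}(d,N,r)\le(\tau/\sigma)^{n+\kappa}$ for all $r>0$.*

**Proof:** Let $\Sigma$ be the union of the spheres of radii $1,\dots,\ell$ about $0$, and let $V$ be the kernel of $\Delta^\ell$ in $\Pi_n$. Since $\Pi_n=V\oplus\|x\|_2^{2\ell}\Pi_{n-2\ell}$, we have $\dim V=D$.

An element of $V$ has the form $\sum_hh(x)v_h(\|x\|_2^2)$, where the $h$ are homogeneous harmonic polynomials that are orthogonal on the unit sphere, and $\deg v_h<\ell$. If it vanishes on $\Sigma$, then each $v_h$ has $\ell$ zeros and so vanishes identically. Consequently there is an $N$-point set $Y\subset\Sigma$ whose evaluation functionals are linearly independent on $\Pi_n$.

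Let $\mathcal M_k$ be the space of all $\mu\in\mathbb R^Y$ which annihilate $\Pi_{k-1}$, so that $\mathcal M_0=\mathbb R^Y$ and $\mathcal M_{n+1}=\{0\}$. For $\mu\in\mathcal M_k$ put
$$P_k\mu(\xi):=\frac{i^k}{k!}\sum_{y\in Y}\mu_y\langle y,\xi\rangle^k.$$
The kernel of $P_k$ in $\mathcal M_k$ is $\mathcal M_{k+1}$. We also have $\Delta^\ell P_k\mu=0$. This is trivial for $k<2\ell$. For $k\ge2\ell$ it holds because $y\mapsto\|y\|_2^{2\ell}\langle y,\xi\rangle^{k-2\ell}$ agrees on $\Sigma$ with an element of $\Pi_{k-1}$. Moreover, Taylor's formula gives
$$|\varepsilon^{-k}u_\mu(\varepsilon\xi)-P_k\mu(\xi)|\le C_\mu\,\varepsilon\|\xi\|_2^{k+1},\qquad\mu\in\mathcal M_k,\ \varepsilon>0. \tag{9}$$

For each $k\le n$ choose a basis $(\mu^{k,j})_j$ of a complement of $\mathcal M_{k+1}$ in $\mathcal M_k$. Use the vectors $\varepsilon^{-k}\mu^{k,j}$ as a basis for the weights on $\varepsilon Y$. By (4) and (9), the form $q_t$ written in this basis converges, as $\varepsilon\to0$, to
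$$c\mapsto\mathbb E|p_c(\sqrt2\,tG)|^2,\qquad p_c:=\sum_{k,j}c_{k,j}P_k\mu^{k,j}.$$
This limit is positive definite, since $p_c\ne0$ for $c\ne0$. Hence the supremum in (5) converges as well, and Lemma 4.2 gives $\lim_{\varepsilon\to0}\Lambda_{\sigma,\tau}(\varepsilon Y)\le(\tau/\sigma)^{n+\kappa}$. ∎

**Proof of Theorem 3.3:** *i).* The first inequality follows from Theorem 3.2 and (6). For the last one take $\ell:=\lfloor n/d^2\rfloor+1$. As $n\to\infty$ we have $\kappa=(2/d+o(1))n$ and
$$D=\big(1-\max\{0,1-2/d^2\}^d+o(1)\big)\frac{n^d}{d!}\ge(1+o(1))\frac{n^d}{d\cdot d!},$$
where for $d\ge2$ we used $1-e^{-2/d}\ge1/d$. So Lemma 4.3 applies with some $n=(1+o(1))(d\cdot d!\,N)^{1/d}$.

*ii).* Let $n:=\lceil\beta\rceil$ and $N:=\lceil d^\beta\rceil$. Only $O(d^{n-1})=o(N)$ monomials have degree less than $n$, so $\delta_d(N)\ge n-o(1)$. Theorem 3.2 then gives the lower bound. For the upper bound use Lemma 4.3 with $\ell=1$. In this case $\kappa=0$, and $D\sim d^n/n!$ exceeds $N$ for large $d$. ∎

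We next prepare the proof of Theorem 3.4. Up to the end of that proof, $C$ denotes constants which depend only on $d$ and may change from line to line. For $m\in\mathbb N$ and $f\in C^m(\mathbb R^d)$ we define
$$|f|_j:=\max_{|\alpha|\le m}m^{-|\alpha|}\sup_{Q_j}|\partial^\alpha f|,\qquad\|f\|_{A_m}^2:=\sum_{j\in\mathbb Z^d}|f|_j^2,$$
and we write $A_m$ for the space on which this norm is finite. By Leibniz' rule,
$$|fg|_j\le2^m|f|_j|g|_j. \tag{10}$$
We abbreviate $[x]:=1+\|x\|_\infty$.

**Lemma 4.4** *Suppose that each $Q_j$ contains at most $m$ points of $X$. Then there is an $\Omega\le Cm$ such that every $f\in A_m$ agrees on $X$ with some $g\in PW_\Omega$ satisfying $\|g\|_{L_2}\le C^m\|f\|_{A_m}$.*

**Proof:** We interpolate locally by polynomials, glue these with a band-limited partition of unity, and remove the remaining error by iteration.

*Step 1: local polynomials.* Let $X\cap Q_j=\{x_0,\dots,x_n\}$, where $n<m$. By [12, 13] the Kergin polynomial
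$$p_j(z):=\sum_{k=0}^n\int_{S_k}D^kf(s_0x_0+\dots+s_kx_k)(z-x_0,\dots,z-x_{k-1})\,ds$$
agrees with $f$ on $X\cap Q_j$. Here $S_k$ is the standard simplex with total mass $1/k!$. If $X\cap Q_j=\emptyset$ we set $p_j:=0$.

Let $l\in\mathbb Z^d$, and let $z\in\mathbb C^d$ have $\|\cdot\|_\infty$-distance at most $1$ from $Q_l$. Then $\|z-x_k\|_1\le5d[l-j]$ for all $k$, and therefore
$$|p_j(z)|\le\sum_{k<m}\frac{m^k}{k!}\big(5d[l-j]\big)^k|f|_j\le C^m[l-j]^m|f|_j.$$
Since $\alpha!\le m^{|\alpha|}$ for $|\alpha|\le m$, Cauchy's estimates give
$$|p_j|_l\le C^m[l-j]^m|f|_j. \tag{11}$$

*Step 2: a partition of unity.* Put $J:=2(m+d+1)$, and let $b\ge4$ be a parameter on which the constants $C$ will not depend. Define
$$w(x):=\prod_{k=1}^d\gamma\Big(\frac{\sin bx_k}{bx_k}\Big)^J,\qquad\varphi:=w*\mathbf 1_{[-1/2,1/2]^d},$$
where $\gamma>0$ is chosen so that $\int w=1$. As $(\sin t/t)^J\ge5/6$ for $|t|\le J^{-1/2}$, we have $\gamma\le b\sqrt J$. The function $\varphi$ is entire. On $\mathbb R^d$ it satisfies $0\le\varphi\le1$ and $\sum_j\varphi(\cdot-j)=1$, and $\hat\varphi$ vanishes outside $[-Jb,Jb]^d$.

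For $|\operatorname{Im}\zeta|\le1$ both $|\sin\zeta|$ and $|\sin\zeta/\zeta|$ are at most $2$. Let $x\in\mathbb R^d$ and $z\in\mathbb C^d$ satisfy $\|x\|_\infty\ge1$ and $\|z-x\|_\infty\le1/b$. Then $\|z-s\|_\infty\ge\|x\|_\infty/4$ for all $s\in[-1/2,1/2]^d$, and hence
$$|\varphi(z)|\le(b\sqrt J)^d\,2^{Jd}\,\big(b\|x\|_\infty/4\big)^{-J}.$$
Now apply Cauchy's estimates with radius $1/b$. Since $J\le Cm$ and $m+d-J\le-m$, we obtain
$$m^{-|\alpha|}|\partial^\alpha\varphi(x)|\le(C/b)^m\|x\|_\infty^{-J},\qquad\|x\|_\infty\ge1,\ |\alpha|\le m. \tag{12}$$

Convolve $\mathbf 1_{[-3/2,3/2]}$ with $m+1$ copies of the uniform density on the centred interval of length $1/(m+1)$, and let $\chi$ be the $d$-fold tensor product of the result. Then $\chi\in C^m(\mathbb R^d)$ equals $1$ on $[-1,1]^d$, vanishes outside $Q_0$, and satisfies $|\partial^\alpha\chi|\le(4m)^{|\alpha|}$ for $|\alpha|\le m$. For $\psi:=(1-\chi)\varphi$, Leibniz' rule and (12) yield
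$$|\psi|_l\le(C/b)^m[l]^{-J},\qquad\sup_{Q_l}|\varphi|\le C^m[l]^{-J},\qquad l\in\mathbb Z^d. \tag{13}$$

*Step 3: iteration.* Consider the linear operators
$$Sf:=\sum_jp_j\,\varphi(\cdot-j),\qquad Tf:=\sum_j(f-p_j)\,\psi(\cdot-j).$$
By (10), (11), and (13) we have
$$\sup_{Q_l}|Sf|\le C^m\sum_j[l-j]^{m-J}|f|_j,\qquad|Tf|_l\le(C/b)^m\sum_j[l-j]^{m-J}\big(|f|_l+|f|_j\big).$$
Since $J-m\ge d+1$, Young's convolution inequality gives
$$\|Sf\|_{L_2}+\|Sf\|_\infty\le C^m\|f\|_{A_m},\qquad\|Tf\|_{A_m}\le(C/b)^m\|f\|_{A_m}.$$
The same estimates show that the series for $Tf$ converges locally in $C^m(\mathbb R^d)$, and that the series for $Sf$ converges in $L_2$ and uniformly. Each term of the latter has its Fourier transform supported in $[-Jb,Jb]^d$. Thus $Sf\in PW_\Omega$ with $\Omega:=\sqrt d\,Jb$.

Fix $b$, depending only on $d$, so large that $\|T\|\le1/2$ for all $m$. Then $\Omega\le Cm$. Because $(f-p_j)\chi(\cdot-j)$ vanishes on $X$, we have $f=Sf+Tf$ on $X$. Iterating gives $f=\sum_{k<n}ST^kf+T^nf$ on $X$ for all $n$. Hence $g:=\sum_{k\ge0}ST^kf$ has the required properties. ∎

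**Proof of Theorem 3.4:** By scaling we may assume $r=1$. Cover $Q_0$ by $c_d$ unit balls, and put $m:=c_dN$ and $M:=m+d$. Then Lemma 4.4 applies.

The one-dimensional Sobolev inequality, used in each coordinate, gives $\sup_{Q_j}|h|^2\le C\sum_{\beta\in\{0,1\}^d}\int_{Q_j}|\partial^\beta h|^2$. We apply this to $h=m^{-|\alpha|}\partial^\alpha f$, sum over $|\alpha|\le m$ and $j$, and use Plancherel's theorem. This yields
$$\|f\|_{A_m}^2\le C\int\Big(1+\frac{\|\xi\|_2^2}{m^2}\Big)^m(1+\|\xi\|_2^2)^d|\hat f|^2\,d\xi\le C^m\int\Big(1+\frac{\|\xi\|_2^2}{m^2}\Big)^M|\hat f|^2\,d\xi. \tag{14}$$
In particular $W^M\subset A_m$. With $B:=1+4\tau^2M/m^2$ we have
$$\Big(1+\frac{\|\xi\|_2^2}{m^2}\Big)^M\le B^M\Big(1+\frac{\|\xi\|_2^2}{4\tau^2M}\Big)^M\le B^Me^{\|\xi\|_2^2/(4\tau^2)}.$$

Now let $f\in H_\tau(\mathbb R^d)$, and let $g$ be given by Lemma 4.4. Using (2) for both functions we obtain
$$\|g\|_\sigma^2\le\Big(\frac{\sigma^2}\pi\Big)^{d/2}e^{\Omega^2/(4\sigma^2)}\|g\|_{L_2}^2\le C^mB^Me^{Cm^2/\sigma^2}\Big(\frac\sigma\tau\Big)^d\|f\|_\tau^2.$$
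The assertion follows since $g=f$ on $X$, $M\le CN$, and $\log B\le C\log(2+\tau^2/N)$. ∎

**Proof of Theorem 3.5:** By scaling we may assume $\sigma=1$. For $\tau\ge2$ the upper bounds follow from Theorem 3.4, with $r=1$ in i) and $r=\sqrt N$ in ii).

For $1<\tau<2$ put $\theta:=\frac43(1-\tau^{-2})$, so that $\tau^{-2}=(1-\theta)+\theta/4$. Hölder's inequality in (4) gives $\tau^dq_\tau\le q_1^{1-\theta}(2^dq_2)^\theta$, and hence
$$\log\Lambda_{1,\tau}(X)\le\theta\big(\tfrac d2\log2+\log\Lambda_{1,2}(X)\big).$$
Together with $\theta\le\frac83\log\tau$, this reduces both upper bounds to the case $\tau=2$.

For the lower bounds it suffices to consider $d=1$. On $\{0,\varepsilon,\dots,(N-1)\varepsilon\}$ choose $\mu$ with $u_\mu(\xi)=(e^{i\varepsilon\xi}-1)^{N-1}$. Then $q_\tau(\mu)/q_1(\mu)\to\tau^{2(N-1)}$ as $\varepsilon\to0$. This proves ii), and it shows that the supremum in i) is at least $(N-1)\log\tau$.

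Next take $X:=h\mathbb Z$ with $h:=2/(N-1)$, so that $n(X,1)=N$. By periodicity,
$$q_t(\mu)=\int_0^{2\pi/h}|u_\mu|^2w_t\,d\xi,\qquad w_t(\xi):=(4\pi t^2)^{-1/2}\sum_{k\in\mathbb Z}e^{-(\xi+2\pi k/h)^2/(4t^2)}.$$
Let $\mu_{hk}:=(-1)^k$ for $0\le k<n$, and $\mu:=0$ elsewhere. Then $|u_\mu|^2/n$ is a Fejér kernel centred at $\pi/h$. Letting $n\to\infty$ and comparing the two series term by term, we find
$$\Lambda_{1,\tau}(X)^2\ge\frac{w_\tau(\pi/h)}{w_1(\pi/h)}\ge\frac1\tau\exp\Big(\frac{\pi^2}{16}(N-1)^2(1-\tau^{-2})\Big).$$
Averaging the two lower bounds shows that the supremum in i) is at least
$$\frac{\pi^2}{64}(N-1)^2(1-\tau^{-2})+\frac12\Big(N-\frac32\Big)\log\tau\ge c\,\Psi.$$
∎

**Proof of Corollary 3.6:** If $r\ge1$ and $n(X,r)\le r^2$, then Theorem 3.4 with $N:=\lfloor r^2\rfloor$ gives $\log\Lambda_{\sigma,\tau}(X)\le Cr^2$. This proves the upper bound.

For the lower bound fix an integer $k\ge4(\tau^2-\sigma^2)/\log(\tau/\sigma)$. If $1\le r<R(X)$, some interval of length $2r$ contains more than $r^2$ points of $X$. Hence some interval of length $2r/k$ contains at least $r^2/k$ points. Theorem 3.2 gives
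$$\log\Lambda_{\sigma,\tau}(X)\ge\Big(\frac{r^2}{2k}-\frac12\Big)\log\frac\tau\sigma-(\tau^2-\sigma^2)\frac{r^2}{k^2}\ge\Big(\frac{r^2}{4k}-\frac12\Big)\log\frac\tau\sigma.$$
Thus $R(X)^2\le2k+4k\log\Lambda_{\sigma,\tau}(X)/\log(\tau/\sigma)$. This inequality also holds when $R(X)=1$. ∎

**Proof of Theorem 3.1:** Assume i), and let $m$ bound the number of points of $X$ in each $Q_j$. By (3), (14), and Lemma 4.4, for all $\sigma>0$ we have
$$PW_\Omega|_X\subset H_\sigma(X)\subset W^{m+d}|_X\subset A_m|_X\subset PW_\Omega|_X. \tag{15}$$
This gives ii), iii), v), and vi). It also gives iv), since $A_m$ is an algebra by (10).

Conversely, each of iii), v), and vi) implies ii) by (3). Theorem 3.2 and (6) show that ii) implies $n(X,1)<\infty$, which is i).

It remains to deduce i) from iv). By the closed graph theorem and the uniform boundedness principle there is a $c$ with $\|fg\|_\sigma\le c\|f\|_\sigma\|g\|_\sigma$ on $H_\sigma(X)$. Suppose that a unit ball contains distinct points $x_1,\dots,x_N\in X$. Translating $X$ does not change $c$, so we may assume that the ball is $B(0,1)$.

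The restrictions of the functions (1) have norm at most $1$. Hence, for $\mu\in\mathbb R^N$,
$$\sum_{\nu,\nu'}\Big(\frac34\Big)^{|\nu|+|\nu'|}\Big(\sum_j\mu_je_\nu(x_j)e_{\nu'}(x_j)\Big)^2\le16^dc^2q_\sigma(\mu).$$
The left-hand side is the quadratic form of the matrix with entries $e^{-2\sigma^2\|x_j\|_2^2}e^{3\sigma^2\langle x_j,x_k\rangle}e^{-2\sigma^2\|x_k\|_2^2}$. Taking determinants and using Lemma 4.1 with $\theta=3/2$, we obtain $(3/2)^{\delta_d(N)}\le16^dc^2e^{2\sigma^2}$. By (6) this bounds $N$ independently of the ball. ∎

**Proof of Corollary 3.7:** By (15) we have $H_\sigma(X)=A_m|_X$. If $f\in A_m$, then (11) with $l=j$ shows that the Taylor coefficients of the polynomials $p_j$ at $j$ form a square-summable family.

Conversely, let $(b_{j,\nu})$ be given. Choose a smooth $\vartheta$ supported in $Q_0$ with $\sum_j\vartheta(\cdot-j)=1$. Then $x\mapsto\sum_{j,\nu}b_{j,\nu}(x-j)^\nu\vartheta(x-j)$ belongs to $A_m$ and agrees with $f$ on $X$. ∎

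**Proof of Theorem 3.10:** For an ordering $x_1,\dots,x_N$ of the points let $K_{t,j}$ be the matrix of $k_t$ on the first $j$ of them. With $\det K_{t,0}:=1$, put
$$v_{t,j}:=\frac{\det K_{t,j}}{\det K_{t,j-1}}=\frac1{(K_{t,j}^{-1})_{jj}}.$$
Choosing $x_N,x_{N-1},\dots$ in turn, we can arrange that the last diagonal entry of $K_{\tau,j}^{-1}$ is a largest one for every $j$. Since $\prod_jv_{t,j}=\det K_t$, there is a $j$ for which $v_{\tau,j}/v_{\sigma,j}$ is at least the right-hand side of (7). We fix this $j$.

Let $\mu$ be the last column of $v_{\sigma,j}K_{\sigma,j}^{-1}$. Then $\mu_j=1$ and $q_\sigma(\mu)=v_{\sigma,j}$. Choose $y_k\in\{-1,1\}$ with $y_k\mu_k=|\mu_k|$, and let $P$ be uniform on $(x_k,y_k)$, $k\le j$. Write
$$\rho_t:=\min\{\|f\|_t:y_kf(x_k)\ge1\text{ for all }k\le j\}.$$
Every admissible $f\in H_\sigma(X)$ satisfies $1\le\sum_k\mu_kf(x_k)\le\|f\|_\sigma\sqrt{v_{\sigma,j}}$, so $\rho_\sigma^2\ge1/v_{\sigma,j}$. On the other hand, interpolating the labels gives $\rho_\tau^2\le y^{\mathsf T}K_{\tau,j}^{-1}y\le j^2/v_{\tau,j}$ by the choice of the ordering.

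Since $\mathcal R_P^*=0$, we have $a_t(\lambda)\le\lambda\rho_t^2$. Any $f$ with $\mathcal R_P(f)\le\lambda\rho_t^2$ satisfies $y_kf(x_k)\ge1-j\lambda\rho_t^2$ for all $k\le j$. For small $\lambda$ it therefore has norm at least $(1-j\lambda\rho_t^2)\rho_t$. Hence $a_t(\lambda)/\lambda\to\rho_t^2$, and
$$\lim_{\lambda\to0}\frac{a_\sigma(\lambda)}{a_\tau(\lambda)}=\frac{\rho_\sigma^2}{\rho_\tau^2}\ge\frac{v_{\tau,j}}{N^2v_{\sigma,j}}.$$
This proves the first assertion.

If $n(X,1)=\infty$, then by (6) these limits are unbounded as $N\to\infty$. If $n(X,1)<\infty$, then $1\le\Lambda_{\sigma,\tau}(X)<\infty$, and the definition of the approximation error function gives $a_\sigma\le\Lambda_{\sigma,\tau}(X)^2a_\tau$ for every $P$. ∎
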